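# Shortest lists of block sizes for the quadratic semi-assignment problem with partition size coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We divide $N$ weighted clients among $M$ related servers so as to minimize the sum over the servers of block size times block weight divided by speed. Once the block sizes are fixed, the best partition is found by sorting. We ask how short a list of size vectors can be if it is drawn up from $N$ and the speeds alone, and must contain a $\rho$-approximate vector for every choice of weights. For $M\ge2$ and $1+N^{-1/2}\le\rho<N$ we prove that, in the worst case over the speeds, the shortest list has length
$$\exp\Theta\big(M\ln(1+T/M)\big),\qquad T=\ln N/\operatorname{arcosh}\rho,$$
with absolute constants. In particular, for $N^{-1/2}\le\varepsilon\le1$, a list of $N^{O(1/\sqrt\varepsilon)}$ vectors achieves ratio $1+\varepsilon$ whatever the number and speeds of the servers, and the order of the exponent is optimal. For fixed $M$ and the same $\varepsilon$, the length is $\Theta((\ln N/\varepsilon)^{M-1})$. The list for fixed $M$ is explicit. For general $M$ we bound the length of the list, and not the time needed to compile it.

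**Keywords** Set partition · Related servers · Portfolios of solutions · Ordinal algorithms

## 1 Introduction

A computing system has $M$ servers and $N$ clients. Server $j$ needs time $h_j>0$ per request, and client $i$ sends $w_i>0$ requests, all to one server. Every client waits until its server has finished all the work assigned to it. If $S_j$ is the block of clients on server $j$, the total waiting time is
$$f(S_1,\dots,S_M)=\sum_{j=1}^M h_j\,|S_j|\sum_{i\in S_j}w_i. \tag{1}$$

Drwal [6] studied the minimization of (1) as a special case of the quadratic semi-assignment problem. His algorithm has an inner routine, which finds the best partition with prescribed block sizes, and an outer loop over all $O(N^{M-1})$ vectors of sizes. The outer loop is the bottleneck.

The inner routine uses only the ranking of the weights. A size vector is therefore a layout that can be prepared before the demands are known. This raises the question studied here: *how many size vectors must the outer loop contain, if they are chosen without seeing the weights and a factor $\rho$ may be lost?* The binary logarithm of the answer is the number of bits about the weights, beyond their ranking, that a dispatcher needs.

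For objective (1), Berenbrink et al. [3] gave dynamic programs for few distinct weights or speeds, and approximation schemes for weights or speeds of bounded ratio. The case of identical servers is solved by dynamic programming in the literature on data broadcast [2]. All these algorithms read the weights. Lists of length one are ordinal algorithms in the sense of [8]. The closest work concerns portfolios, which are small sets of solutions that serve every objective in a class. Gupta, Moondra and Singh [7] study their size for ordered norms. The best general bound they record is $d^{O(1/\varepsilon)}$ in dimension $d$, obtained by the geometric rounding of Chakrabarty and Swamy [5]. That rounding gives lists of length $N^{O(1/\varepsilon)}$ for (1) when the speeds are polynomially related. It does not cover arbitrary speeds, because a client of arbitrarily small weight can matter on a sufficiently slow server. To our knowledge, lists for (1) have not been studied before.

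We determine the logarithm of the worst-case length up to an absolute constant factor, for all $M\ge2$ and $1+N^{-1/2}\le\rho<N$. The main step is a structure result for near-optimal partitions under arbitrary speeds (Lemma 2). It is combined with a version of Bronshtein's entropy bound for convex functions [4]. The lower bounds use weights suggested by the square-root rule for broadcast cycles [1]. As a by-product, the general bound for ordered norms improves to $d^{O(1/\sqrt\varepsilon)}$.

## 2 Main results

Throughout, $N,M\ge2$ and $w_1\ge\dots\ge w_N>0$. The upper bounds allow real weights. The lower bounds use rational weights, which can be scaled to integers.

A *size vector* is a vector $k\in\mathbb Z_{\ge0}^M$ with sum $N$. Under $k$, server $j$ offers $k_j$ *slots*, each of *price* $p_j=h_jk_j$. A client pays its weight times the price of its slot, and (1) is the total payment. Let $\pi_1(k)\le\dots\le\pi_N(k)$ be the prices of all slots. By the rearrangement inequality, the least cost of a partition with sizes $k$ is
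$$F(k,w)=\sum_{i=1}^N w_i\,\pi_i(k).$$
This is what the inner routine of [6] computes. Put $\mathrm{OPT}(w)=\min_kF(k,w)$.

A *$\rho$-list* for $N$ and $h$ is a set of size vectors that contains, for every $w$, some $k$ with $F(k,w)\le\rho\,\mathrm{OPT}(w)$. Let $K(N,M,\rho)$ be the length of a shortest $\rho$-list, maximized over $h$.

If a vector $\hat k\in\mathbb Z_{\ge0}^M$ has sum at least $N$, let $\operatorname{trim}(\hat k)$ be the size vector obtained by keeping its $N$ cheapest slots. Trimming raises no price. Hence $F(\operatorname{trim}(\hat k),w)$ is at most the payment under any placement of the clients in distinct slots of $\hat k$.

We first show that an exact list cannot be much shorter than the full enumeration.

**Proposition 1** *Let $h_1=\dots=h_M=1$, let $k$ have positive entries, and put $\pi_i=\pi_i(k)$ and $w_i=\pi_i^{-2}$. Then $F(k,w)=M$, and every size vector $k'$, with prices $\pi'_i=\pi_i(k')$, satisfies*
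$$F(k',w)\ge M+2\sum_{i=1}^N\frac{\cosh\ln(\pi'_i/\pi_i)-1}{\pi_i}. \tag{2}$$
*Consequently $K(N,M,1)=\Theta(N^{M-1})$ for fixed $M$.*

*Proof* Each used server contributes $1$ to the sum of reciprocal prices. So $F(k,w)=\sum_i1/\pi_i=M$ and $\sum_i1/\pi_i'\le M$. Therefore
$$F(k',w)+M\ge\sum_i\frac1{\pi_i}\Big(\frac{\pi_i'}{\pi_i}+\frac{\pi_i}{\pi'_i}\Big),$$
which is (2). Only permutations of $k$ are optimal for $w$. Thus an exact list contains every partition of the integer $N$ into $M$ parts, in some order. □

Allowing a small error changes the picture. The upper bound in the next statement is standard geometric rounding.

**Proposition 2** *For fixed $M$ and $N^{-1/2}\le\varepsilon\le1$, we have $K(N,M,1+\varepsilon)=\Theta((\ln N/\varepsilon)^{M-1})$.*

*Proof* Choose a server $j^*$. For each $j\ne j^*$ choose $\hat k_j$ to be $0$ or $\lfloor(1+\varepsilon)^s\rfloor$ with $0\le s\le\lceil\log_{1+\varepsilon}N\rceil$. Put $\hat k_{j^*}=\max(0,N-\sum_{j\ne j^*}\hat k_j)$, and list $\operatorname{trim}(\hat k)$ for all these choices.

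Given an optimal $k$, take $j^*$ of highest price and round the other sizes up, by a factor of at most $1+\varepsilon$. Clients outside $j^*$ stay on their servers. Those of $j^*$ take the remaining slots, whose prices are at most $(1+\varepsilon)p_{j^*}$. This proves the upper bound.

For the lower bound we may assume that $N$ is large in terms of $M$. Take identical servers and put $A=M+2$. Let $k$ have positive entries with $k_{j+1}\ge4A^2k_j$, and let $w$ be as in Proposition 1. Suppose that $F(k',w)\le(1+\varepsilon)M$, so that the sum in (2) is at most $\varepsilon M/2$. Then each block of $k$ contains a client with $\pi'_i/\pi_i\in[1/A,A]$. Hence, after sorting $k'$, we have $k'_j/k_j\in[1/A,A]$ for all $j$.

Let $t_j$ and $t'_j$ be the partial sums of $k$ and $k'$. If $\min(t_j,t_j')<i\le\max(t_j,t_j')$, then one of $\pi_i,\pi'_i$ is at most $Ak_j$ and the other is at least $4Ak_j$. The $i$th term of the sum in (2) equals $(\pi'_i-\pi_i)^2/(2\pi_i^2\pi'_i)$, and is then at least $1/(4Ak_j)$. So $|t_j-t'_j|\le2AM\varepsilon k_j$. Since $t'_j/t_j\ge1/A$, it follows that $|\ln(t'_j/t_j)|\le2A^2M\varepsilon$.

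For each $j<M$, the interval $[N^{(M+j-1)/2M},N^{(M+j-1/2)/2M}]$ contains $\Omega(\ln N/\varepsilon)$ integers whose logarithms are more than $4A^2M\varepsilon$ apart. Here we use $\varepsilon\ge N^{-1/2}$. Choose each $t_j$ among these integers. Every choice gives a vector $k$ of the above form, and no $k'$ serves two choices. □

When $M$ grows, the sizes need not be rounded separately. It is enough to approximate the sorted sequence of prices, and only in the sense of partial sums. The partial sums form a convex function, and for this reason the relevant resolution is $\sqrt\varepsilon$ and not $\varepsilon$. Write
$$\phi(a,b)=a\ln(1+b/a).$$
This function is nondecreasing in both arguments. It is concave and homogeneous, hence superadditive, and it satisfies $\min(a,b)\ln2\le\phi(a,b)\le b$. From here on, all implied constants are absolute.

**Theorem 1** *Let $1+N^{-1/2}\le\rho<N$ and $T=\ln N/\operatorname{arcosh}\rho$. Then*
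$$\ln K(N,M,\rho)=\Theta\big(\phi(M,T)\big).$$
*For $\rho\ge N$ we have $K(N,M,\rho)=1$.*

The last assertion holds because putting all clients on a fastest server costs $Nh_{\min}\sum_iw_i\le N\,\mathrm{OPT}(w)$. The rest of this section proves the first.

### 2.1 The lower bound

First, $K\ge2$ whenever $\rho<N$. Take $h_1=1$ and $h_j=H>\rho N^2$ for $j\ge2$. Unit weights force the vector $(N,0,\dots,0)$ into the list. For $w=(1,\zeta,\dots,\zeta)$ this vector costs at least $N$, while $\mathrm{OPT}(w)\le1+HN^2\zeta<N/\rho$ for small $\zeta$. As $\phi(M,T)\le T$, we may now assume that $T$ exceeds a large constant.

Put $\theta=\operatorname{arcosh}\rho$. Then $\theta\ge N^{-1/4}$, so $T\le N^{1/4}\ln N$ and $N$ is large as well. Let $m=\min(M,\lfloor T/1000\rfloor)\ge2$. Give $m$ servers $h_j=1$ and the others $h_j>\rho mN^2$. Our weights will be at least $N^{-2}$ and will have optimum at most $m$, so list members that use a slow server can be ignored.

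Define $g_0=\lceil N^{1/4}\rceil$ and $g_{s+1}=\lceil e^{4\theta}g_s\rceil$. Since $1/g_s\le\theta$, consecutive ratios lie in $[e^{4\theta},e^{5\theta}]$. As $g_0\le N^{1/3}$, the number $Q$ of terms not exceeding $N^{1/2}$ is at least $T/30$. Draw $k_1,\dots,k_{m-1}$ independently and uniformly from these terms, and put $k_m=N-\sum_{j<m}k_j>0$. Take the weights of Proposition 1 for the $m$ fast servers.

Fix $k'$, and let $d_j$ be the distance from $\ln k_j$ to the nearest logarithm of a positive entry of $k'$. If $F(k',w)\le\rho m$, then (2) gives
$$\sum_{j=1}^m(\cosh d_j-1)\le(\rho-1)m/2 .$$
Since $\cosh2\theta-1\ge4(\rho-1)$, at most $m/8$ indices have $d_j\ge2\theta$. So at least $m-1-m/8\ge m/4$ of the random sizes have $d_j<2\theta$.

At most $m$ of the $Q$ terms are that close to an entry of $k'$. The probability that $k'$ serves $w$ is therefore at most $2^m(m/Q)^{m/4}$. Hence
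$$K\ge\big(T/(480m)\big)^{m/4}.$$
The logarithm of this bound is $\Omega(\phi(M,T))$, both when $m=M$ and when $m=\lfloor T/1000\rfloor$. □

### 2.2 The structure of near-optimal partitions

Given $w$, put $\eta=\mathrm{OPT}(w)/N^3$. A *reference partition* minimizes $f$ plus $\eta$ times the number of nonempty blocks. Its cost is at most $(1+N^{-2})\,\mathrm{OPT}(w)$. We scale the weights so that this cost is $1$, and then $\eta\ge1/(2N^3)$.

Number the nonempty blocks, and their servers, $1,\dots,m$ by nondecreasing price. We choose the partition so that the blocks are consecutive intervals of clients in this order. Block $j$ has weight $W_j$, *load* $u_j=h_jW_j$ and cost $c_j=k_ju_j=p_jW_j$. Its average weight is $u_j/p_j$.

**Lemma 1** *A reference partition has the following properties.*

*(a) No unused server is strictly faster than a used one.*

*(b) If $a<b$, then $u_b\le3u_a$.*

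*(c) If $j<m$, then $\delta\le u_j\le c_j\le1$, where $\delta=1/(2N^5)$.*

*(d) If $h_q\le h_a/8$, $p_q\le p_a/8$ and $h_b\ge8h_a$, then $k_au_q\ge\frac34(c_a+c_b)$.*

*Proof* A change that does not increase the number of nonempty blocks cannot lower $f$. This gives (a).

For (b), move a client of weight $v$ from $b$ to $a$. The cost of $b$ falls by at least $u_b$. Since $k_av\le W_a$, the cost of $a$ rises by $h_a(W_a+(k_a+1)v)\le3u_a$.

For (c), merge block $j+1$ into block $j$. The merged block has at most $N$ clients and weight at most $NW_j$, so it costs at most $N^2u_j$. The number of blocks falls, so $N^2u_j\ge\eta$.

For (d), merge block $a$ into block $q$, and move block $b$ to server $a$. The cost on server $q$ rises by
$$k_au_q+p_qW_a+(h_q/h_a)c_a\le k_au_q+c_a/4 .$$
The costs $c_a+c_b$ are replaced by at most $c_b/8$. The net change must be nonnegative. □

We use the following count. For $B\ge1$, call an integer sequence *short* if it has $O(\min(M,B))$ terms and their absolute values sum to $O(B)$. There are $\exp O(\phi(M,B))$ short sequences. Indeed, at most $2^r\binom{n+r}{r}\le(2e)^re^{\phi(r,n)}$ sequences of length $r$ have absolute sum at most $n$. By taking differences, a short sequence can describe a subset of at most $M$ elements of an ordered set of size $O(B)$. It can also describe $O(\min(M,B))$ integers of size $O(B)$ with total variation $O(B)$.

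Fix an integer $\beta\ge8$ and put $B=\lceil\log_\beta N\rceil$. For a reference partition let
$$x_j=\lfloor\log_\beta p_j\rfloor,\qquad y_j=\lfloor\log_\beta h_j\rfloor,\qquad X=\{x_1,\dots,x_m\}.$$
Note that $0\le x_j-y_j\le B$. The elements of $X$ can be arbitrarily far apart. Nevertheless, few sets $X$ are possible.

**Lemma 2** *Fix $N$, $h$ and $\beta$. If $\beta=8$, allow all weight vectors. If $\beta>8$, allow those with at most $B+1$ distinct values. Then $|X|=O(B)$, and only $\exp O(\phi(M,B))$ different sets $X$ arise.*

*Proof* We set the last block aside and work with $J=\{1,\dots,m-1\}$.

*Anchors.* For each value of $x$ occurring in $J$, choose a block of $J$ with that value and with largest $y$. Keep it if its $y$ exceeds that of every block with smaller $x$. Call the kept blocks $a_1<\dots<a_r$. Both $\xi_l=x_{a_l}$ and $\psi_l=y_{a_l}$ increase strictly with $l$. In particular, $p_{a_{l+2}}>\beta p_{a_l}$ and $h_{a_{l+2}}>\beta h_{a_l}$.

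For $z\in J$ put
$$z^-=\min\{l:\psi_l\ge y_z\},\qquad z^+=\max\{l:\xi_l\le x_z\}.$$
The largest $y$ among the blocks of $J$ with $x\le x_z$ is attained by an anchor. So both indices exist and $z^-\le z^+$.

*There are $O(B)$ anchors.* Let $\beta=8$. For $3\le l\le r-2$, apply Lemma 1(d) to $a_{l-2},a_l,a_{l+2}$. With the inequality of arithmetic and geometric means, this gives
$$u_{a_{l-2}}\sqrt{c_{a_l}}\ \ge\ \tfrac32\,u_{a_l}\sqrt{c_{a_{l+2}}} .$$
All the products $u\sqrt c$ lie in $[\delta^{3/2},1]$, so $r=O(\ln N)=O(B)$.

Now let there be at most $B+1$ distinct weights. At most $B$ blocks contain two different weights. By Lemma 1(b), the blocks consisting only of clients of one given weight have prices within a factor $3$. Hence $r\le|X|\le B+2(B+1)$.

*Block sizes are controlled by a monotone potential.* For $l\in\mathbb Z$ define, with $z$ ranging over $J$,
$$\Gamma_l=\max\big(\{\delta\}\cup\{c_z:z^-\ge l\}\big),\qquad U_l=\min\big(\{1\}\cup\{u_z:z^+\le l\}\big).$$
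Both sequences are nonincreasing and take values in $[\delta,1]$. We claim that
$$k_z\le\frac{\Gamma_{z^-}}{U_{z^+}},\qquad k_{a_l}\ge\frac{\Gamma_{l+2}}{4U_{l-3}}. \tag{3}$$
The first inequality follows from $k_z=c_z/u_z$. The second is trivial if $\Gamma_{l+2}=\delta$ or $U_{l-3}=1$.

Otherwise $\Gamma_{l+2}=c_b$ with $b^-\ge l+2$, and $U_{l-3}=u_z$ with $z^+\le l-3$. Then $y_b>\psi_{l+1}$, so $h_b>\beta h_{a_l}$. Also $x_z<\xi_{l-2}$, so $u_{a_{l-2}}\le3u_z$ by Lemma 1(b). Lemma 1(d) for $a_{l-2},a_l,b$ gives $3k_{a_l}u_z\ge\frac34c_b$, as claimed.

Put $P_l=\log_\beta(\Gamma_lU_l)$. This sequence is nonincreasing, and its total decrease is $O(B)$. Let $D(s,t)=3+P_{s-3}-P_{t+2}$. Since $\log_\beta k_z$ is within $1$ of $x_z-y_z$, the bounds (3) give
$$(x_z-y_z)-(\xi_l-\psi_l)\le D(s,t)\qquad\text{if } s\le\min(z^-,l)\text{ and }t\ge\max(z^+,l). \tag{4}$$
Suppose that a family of nonempty intervals $[s,t]\subseteq[1,r]$ covers each index at most twice. It has at most $2r$ members, and each difference $P_n-P_{n+1}$ enters at most ten of the values $D(s,t)$. Therefore
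$$\sum D(s,t)=O(B). \tag{5}$$

*Few values of $x$ and $y$ occur.* For $z\in J$ consider the integer intervals $I_z=[\xi_{z^-},x_z]$ and $I'_z=[y_z,\psi_{z^+}]$. If $z^-\le l\le z^+$, the left side of (4) is the sum of the nonnegative numbers $x_z-\xi_l$ and $\psi_l-y_z$. Taking $l=z^-$ and $l=z^+$ shows that both intervals have length at most $D(z^-,z^+)$.

Choose a minimal subfamily of the $I_z$ with union $Z=\bigcup_{z\in J}I_z$. No integer lies in three of its members. Since $l\in[z^-,z^+]$ implies $\xi_l\in I_z$, the corresponding intervals $[z^-,z^+]$ cover each index at most twice. By (5), $|Z|=O(B)$, and so $|X|=O(B)$.

The same argument, applied to the $I'_z$ and the $\psi_l$, shows that $y_1,\dots,y_m$ take $O(B)$ values. By Lemma 1(a), these are the smallest values of $\lfloor\log_\beta h_j\rfloor$ among all $M$ servers. Thus they belong to a set $Y$ of size $O(B)$ that depends only on $N$, $h$ and $\beta$.

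*Describing $X$.* Five short sequences suffice.

1. The set $\{\psi_1,\dots,\psi_r\}\subseteq Y$.
2. The numbers $\xi_l-\psi_l\in[0,B]$. By (4) with $z=a_{l+1}$, the increase from $l$ to $l+1$ is at most $D(l,l+1)$. By (5), the total variation is $O(B)$.
3. The sizes of the sets $Z\cap[\xi_l,\xi_{l+1})$, where $\xi_{r+1}=\infty$. Every $I_z$ starts at an anchor value, so each of these sets is an interval starting at $\xi_l$. The sizes thus determine $Z$.
4. The subset $\{x_z:z\in J\}$ of $Z$.
5. The position of $y_m$ in $Y$, and $x_m-y_m$. □

### 2.3 Large ratios

**Lemma 3** *For every $h$ and every integer $\beta\ge8$ there is a $2\beta^4$-list of length $\exp O(\phi(M,B))$, where $B=\lceil\log_\beta N\rceil$.*

*Proof* Given $w$, let $w'_i=w_n$, where $n$ is the largest power of $\beta$ not exceeding $i$. Then $w'$ takes at most $B+1$ values, and $w_i\le w'_i\le w_{\lceil i/\beta\rceil}$. Put client $i$ where an optimal partition for $w$ puts client $\lceil i/\beta\rceil$. This multiplies each block size and each block weight by at most $\beta$. So $\mathrm{OPT}(w')\le\beta^2\,\mathrm{OPT}(w)$.

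Take a reference partition for $w'$, with size vector $k$. For $x\in X$, let $t_x$ be the number of slots of price less than $\beta^{x+1}$. The *signature* of the partition consists of $X$ and the nondecreasing sequence $(\lfloor\log_\beta t_x\rfloor)_{x\in X}$. By Lemma 2 there are $\exp O(\phi(M,B))$ signatures. For each signature that occurs, keep one size vector $k'$ having it, and list $\operatorname{trim}(\beta k')$.

Let $k'$ represent the signature of $k$. For each $x\in X$, the vector $\beta k'$ has more than $t_x$ slots of price less than $\beta^{x+2}$. Hence $\pi_i(\operatorname{trim}(\beta k'))\le\beta^2\pi_i(k)$ for all $i$, and
$$F(\operatorname{trim}(\beta k'),w)\le\beta^2F(k,w')\le2\beta^4\,\mathrm{OPT}(w).\qquad\square$$

### 2.4 Small ratios

Let $\tau$ be a positive integer. For $1\le\nu<\tau$, let $\mathcal G_\nu$ be the set of nondecreasing functions $[0,1]\to[0,1]$ that take at most $\nu$ values. Let $\mathcal G_\tau$ be the set of all nondecreasing functions $[0,1]\to[0,1]$. The case $\nu=\tau$ of the next lemma is the one-dimensional case of Bronshtein's bound [4].

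**Lemma 4** *The set $\mathcal G_\nu$ can be split into $\exp O(\phi(\nu,\tau))$ classes such that any $g,g'$ in one class satisfy $|\int_0^y(g-g')|\le2/\tau^2$ for all $y\in[0,1]$.*

*Proof* Put $R=\lceil\tau^2/\nu\rceil$, and record the nondecreasing sequence $\lfloor Rg(i/R)\rfloor$, $0\le i\le R$. If $\nu=\tau$, there are at most $4^{\tau+1}$ records. Otherwise a record is determined by at most $\nu$ values and at most $\nu$ jump positions. There are then at most $(e(R+1)/\nu)^{2\nu}\le(3e\tau^2/\nu^2)^{2\nu}$ records.

On $[i/R,(i+1)/R)$ put $g^-=\lfloor Rg(i/R)\rfloor/R$ and $g^+=(\lfloor Rg((i+1)/R)\rfloor+1)/R$. These functions depend only on the record. They satisfy $g^-\le g\le g^+$ and $\int_0^1(g^+-g^-)\le2/R\le2\nu/\tau^2$.

Cut $[0,1]$ into $2\nu$ intervals, on each of which $g^+-g^-$ has integral at most $\tau^{-2}$. At each cut point $y$, also record $\lfloor\tau^2\int_0^y(g-g^-)\rfloor$. Consecutive records differ by $0$ or $1$, so there are at most $4^\nu$ possibilities. Together, the records determine $\int_0^yg$ for every $y$ to within an interval of length $2/\tau^2$. □

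**Lemma 5** *For every $h$ and $N^{-1/2}\le\varepsilon\le1$ there is a $(1+\varepsilon)$-list of length $\exp O(\phi(M,\ln N/\sqrt\varepsilon))$.*

*Proof* Let $\tau$ be the least even integer with $\tau\ge100/\sqrt\varepsilon$, and let $\beta=8$. Given $w$, take a reference partition, with size vector $k$ and cost $1$.

Replace each weight by the average of its block, obtaining a nonincreasing vector $\bar w$ with $F(k,\bar w)=1$. Chebyshev's sum inequality, applied within each block, shows that $F(\tilde k,w)\le F(\tilde k,\bar w)$ for every size vector $\tilde k$. So it suffices to find a good list member for $\bar w$.

*Cells.* Put $\mu_j=\min_{a\le j}u_a$, so that $\mu_j\le u_j\le3\mu_j$. A *cell* is a maximal run of consecutive blocks on which $x_j$ and $\lfloor\log_2\mu_j\rfloor$ are both constant. By Lemmas 1(c) and 2, the number $r$ of cells is $O(\ln N)$. Also $r\le M$.

Let cell $s$ have $m_s$ blocks and $n_s$ clients. For a block $j$ in it, put $\lambda_s=8^{x_j}$ and $v_s=2^{\lfloor\log_2\mu_j\rfloor}$. Its prices lie in $[\lambda_s,8\lambda_s)$ and its loads lie in $[v_s,6v_s)$. Therefore $v_1\ge\dots\ge v_r$ and $\sum_sn_sv_s\le1$. Moreover,
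$$\bar w_i\le6v_s/\lambda_s\quad\text{for every client $i$ in cell $s$ or in a later cell.} \tag{6}$$

The numbers $n_s$ may oscillate too much to be recorded cheaply. We smooth them by putting
$$\hat n_s=\max_{t\le s}2^{\lceil\log_2n_t\rceil-(s-t)} .$$
Then $n_s\le\hat n_s\le2N$. The integer $\log_2\hat n_s$ falls by at most $1$ per step, so its total variation is $O(\ln N)$. Summing a geometric series, and then summing by parts against the nonincreasing $v_s$, we get
$$\sum_{t\le s}\hat n_t\le4\sum_{t\le s}n_t\quad\text{for all }s,\qquad\qquad\sum_s\hat n_sv_s\le4. \tag{7}$$

Define a nondecreasing function $g_s$ on $[0,1]$ as follows. For $i\le n_s$, its value on $[(i-1)/\hat n_s,i/\hat n_s)$ is the price of the $i$th slot of the cell, divided by $8\lambda_s$. Elsewhere its value is $1$. Then $g_s\in\mathcal G_{\nu_s}$, where $\nu_s=\min(m_s+1,\tau)$.

*Signatures.* The signature now consists of $X$, $r$ and, for each cell $s$, the data
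$$\lambda_s,\quad\hat n_s,\quad\nu_s,\quad\lfloor\tau^2n_s/\hat n_s\rfloor,\quad\text{the class of $g_s$ in Lemma 4.}$$
By Lemma 2 and the count of short sequences, $X$, $r$, $(\lambda_s)$ and $(\hat n_s)$ have $\exp O(\phi(M,\ln N))$ possibilities. The next two items have $\exp O(r\phi(1,\tau))$ possibilities, and the classes have $\exp O(\sum_s\phi(\nu_s,\tau))$. By monotonicity and superadditivity,
$$r\phi(1,\tau)\le\sum_s\phi(\nu_s,\tau)\le\phi(2M,r\tau)=O\big(\phi(M,\tau\ln N)\big).$$
So the number of signatures is within the claimed bound.

*The list.* For each signature that occurs, keep one reference partition having it, with size vector $k'$ and cell sizes $n'_s$. Go through its slots in order and mark every $d$th slot, where $d=\tau^2/4$. Give each server one new slot for each of its marked slots, obtaining a vector $k''$. List $\operatorname{trim}(k'')$.

*Placing the clients.* Let $k'$ represent the signature of our partition. The first $\min(n_s,n'_s)$ clients of cell $s$ take the old slots of cell $s$ of $k'$, in order. Call them *regular*. At most $\hat n_s/\tau^2$ clients of cell $s$ remain.

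By (7) for the representative, the number of remaining clients in cells $1,\dots,s$ is at most $\sum_{t\le s}n'_t/d$. Being an integer, it is at most $\lfloor\sum_{t\le s}n'_t/d\rfloor$, which is the number of new slots in these cells. Hence every remaining client can take a new slot in its own cell or in an earlier one.

*The payment.* First charge the regular clients the prices of $k'$. By Lemma 4, the partial sums of these prices in cell $s$ differ from those of $k$ by at most $16\lambda_s\hat n_s/\tau^2$. Summation by parts, with (6) and (7), bounds this charge by
$$1+\sum_s\frac{6v_s}{\lambda_s}\cdot\frac{16\lambda_s\hat n_s}{\tau^2}\le1+\frac{384}{\tau^2}.$$

Next, let server $j$ in cell $s$ of $k'$ receive $e\le k'_j$ new slots. The sum of the prices of its slots rises by $h_j((k'_j+e)^2-k_j'^2)\le24e\lambda_s$. All its clients obey (6), so the additional payment is at most $144\,e\,v_s$.

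Cells $1,\dots,s$ contain at most $\sum_{t\le s}\hat n_t/d$ new slots. By summation by parts and (7), the additional payments total at most $144\cdot4/d=2304/\tau^2$. Altogether,
$$F(\operatorname{trim}(k''),w)\le1+2688/\tau^2\le(1+0.27\varepsilon)(1+N^{-2})\,\mathrm{OPT}(w).$$
Since $N^{-2}\le\varepsilon/2$, this is at most $(1+\varepsilon)\,\mathrm{OPT}(w)$. □

*Proof of the upper bound in Theorem 1* For $\rho=1+\varepsilon\le2$ we have $\operatorname{arcosh}\rho=\Theta(\sqrt\varepsilon)$, and Lemma 5 applies. For $2<\rho<8192$ we have $T=\Theta(\ln N)$, and we use Lemma 5 with $\varepsilon=1$. For $8192\le\rho<N$ we use Lemma 3 with $\beta=\lfloor(\rho/2)^{1/4}\rfloor$. Here $\ln\beta=\Theta(\operatorname{arcosh}\rho)$ and $T\ge1/2$, so $B=O(T)$. □

## 3 Special cases

Table 1 collects the regimes. The length of the list grows with the number of servers until $M$ is about $T$. After that, its logarithm changes by at most a constant factor.

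**Table 1** Worst-case length of a shortest list, where $N^{-1/2}\le\varepsilon\le1$

| Ratio $\rho$ | Number of servers | $K(N,M,\rho)$ |
|---|---|---|
| $1$ | fixed | $\Theta(N^{M-1})$ |
| $1+\varepsilon$ | fixed | $\Theta((\ln N/\varepsilon)^{M-1})$ |
| $1+\varepsilon<N$ | any | $\big(1+\ln N/(M\sqrt\varepsilon)\big)^{\Theta(M)}$ |
| $1+\varepsilon<N$ | $M\ge\ln N/\sqrt\varepsilon$ | $N^{\Theta(1/\sqrt\varepsilon)}$ |
| $2\le\rho<N$ | $M\ge\ln N/\ln\rho$ | $N^{\Theta(1/\ln\rho)}$ |
| $\rho\ge N$ | any | $1$ |

Lemma 4 also applies to the portfolios of [5, 7]. An *ordered norm* on $\mathbb R^d_{\ge0}$ is a function $\sum_t\omega_tz^\downarrow_t$, where $1=\omega_1\ge\dots\ge\omega_d\ge0$ and $z^\downarrow$ is $z$ sorted in nonincreasing order.

**Proposition 3** *Let $d\ge2$ and $0<\varepsilon\le1$. Every nonempty compact set $\mathcal D\subseteq\mathbb R_{\ge0}^d$ has a subset of size $d^{O(1/\sqrt\varepsilon)}$ that contains a $(1+\varepsilon)$-approximate minimizer over $\mathcal D$ of every ordered norm.*

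*Proof* Put $\omega(t)=\omega_{\lceil t\rceil}$ for $0<t\le d$ and $\omega(t)=0$ for $t>d$. Let $V(t)=\int_0^t\omega$. With $z^\downarrow_{d+1}=0$, the norm equals $\sum_{t=1}^dV(t)(z_t^\downarrow-z^\downarrow_{t+1})$.

For each integer $0\le a\le\log_2d$, record the value $V_a$ obtained by rounding $V(2^a)$ up to a power of $1+\tau^{-2}$. Since $V(2^a)\le V(2^{a+1})\le2V(2^a)$, each value leaves $O(\tau^2)$ choices for the next. Record also the class in $\mathcal G_\tau$ of the function
$$g(y)=1-2^a\omega(2^a(1+y))/V_a .$$
There are $d^{O(\tau)}$ records.

We have $V(2^a(1+y))=V(2^a)+V_a(y-\int_0^yg)$. So two norms with the same record have functions $V$ that agree on $[1,d]$ within a factor $1+O(\tau^{-2})$, and the norms agree within the same factor. Take $\tau$ to be a large enough multiple of $1/\sqrt\varepsilon$, and keep one minimizer for each record. □

## 4 Conclusions

If the size vectors are chosen before the weights are known, the enumeration in [6] is optimal for exact solutions, up to a factor depending on $M$. For ratio $1+\varepsilon$ with $N^{-1/2}\le\varepsilon\le1$, the ranking of the clients and $O(\ln N/\sqrt\varepsilon)$ further bits suffice, however many servers there are and however different their speeds. With sufficiently many servers, this number of bits is also necessary in the worst case.

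Two questions remain. Our lists for general $M$ are obtained by choosing representatives, and we have not shown how to compile them in time polynomial in their length and in the input size. We have also not determined the trade-off for $1<\rho<1+N^{-1/2}$.
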